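# The Cost of One Prediction in Noisy Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernel methods train a classifier from a Gram matrix whose entries are observed only through noisy measurements, called shots. We determine how many shots are needed to reproduce the exact decision function within $\delta$ on $M$ training points. For a fixed regularization constant and up to logarithmic factors, the answer is $M^5/\delta^4$ for the hinge loss, $M^4/\delta^2$ for the squared hinge loss and $M^3/\delta^2$ for least squares. For the squared hinge loss, the best previous bound was $O(M^{4.67}/\delta^2)$, under an assumption on the data. The lower bounds for the two hinge losses already hold for the label of a single test point. Hence one prediction of a support vector machine costs almost as much as its whole weight vector. The obstacle is the kink in the loss: the logistic loss is polynomially cheaper.

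## 1 Introduction

Several learning methods use a kernel that can be sampled but not evaluated exactly. This happens when inner products are replaced by cheap random estimates [4]. It is built into quantum kernel methods [1, 2], where a kernel entry is the probability of a measurement outcome and each circuit execution returns one bit. The number of executions is then the main cost of training.

Gentinetta, Thomsen, Sutter and Woerner [3] defined the complexity of a quantum support vector machine (SVM) as the number of shots needed to match the exact decision function within $\delta$ on the training set. For the squared hinge loss, they improved the bound $O(M^6/\delta^2)$ of [2] to $O(M^{4.67}/\delta^2)$, under a noisy halfspace assumption. For the averaged hinge objective, they obtained $O(\min\{M^2/\delta^6,\delta^{-10}\})$ under an unproved assumption on the Pegasos algorithm. Recent methods allocate shots adaptively [5, 6]. To our knowledge, no algorithm-independent lower bound has been published for this criterion.

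In this work we find the optimal exponents (Table 1). The main contribution is a lower bound for a *single* prediction, valid for every adaptive algorithm. Packing arguments are of little use here, since the answer may be one bit. Instead, we make the SVM compute a rectified sum of a rotated hidden vector. We then show that this sum stays undetermined until half of the hidden coordinates have been resolved. We also give an algorithm for least squares that saves a factor of almost $M$, by averaging the noise in each prediction without ever requiring an accurate weight vector.

**Table 1.** Shot complexity for a fixed regularization constant.

| Loss | Lower bound | Upper bound |
|---|---|---|
| Hinge | $M^5/(\delta^4\log^6M)$ | $M^5/\delta^4$ |
| Squared hinge | $M^4/(\delta^2\log^2M)$ | $M^4/\delta^2$ |
| Least squares | $M^3/\delta^2$ | $M^3\log M/\delta^2$ |
| Logistic | $M^3/\delta^2$ | $M^3\log M/\delta^2+M^{7/2}/\delta$ |

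The logistic bounds match, up to a logarithm, for $\delta\le M^{-1/2}$. For larger $\delta$ a gap remains.

## 2 Background

### 2.1 Kernel classifiers

Let $(x_i,y_i)_{i\le M}$ be the data, with $y_i=\pm1$, and let $\psi$ be a feature map with $\|\psi(x)\|\le1$. Write $K_{ij}=\langle\psi(x_i),\psi(x_j)\rangle$ and $Q_{ij}=y_iy_jK_{ij}$. For $C>0$, let $w^*$ minimize

$$P(w)=\tfrac12\|w\|^2+C\sum_{i=1}^M\ell\big(y_i\langle w,\psi(x_i)\rangle\big),$$

and set $f^*(x)=\langle w^*,\psi(x)\rangle$. For $a\in\mathbb R^M$, put $w(a)=C\sum_ia_iy_i\psi(x_i)$ and $f_a(x)=\langle w(a),\psi(x)\rangle$. The vector of *margins* $y_if_a(x_i)$ equals $CQa$.

By duality, $w^*=w(a^*)$, where $a^*$ maximizes

$$\Psi(a)=\sum_ih(a_i)-\tfrac12a^\top(CQ)a\qquad\text{over } a\in\mathcal I^M. \tag{1}$$

The four losses are as follows.

| Loss | $\ell(z)$ | $h(a)$ | $\mathcal I$ |
|---|---|---|---|
| Hinge | $(1-z)_+$ | $a$ | $[0,1]$ |
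| Squared hinge | $(1-z)_+^2/2$ | $a-a^2/2$ | $[0,\infty)$ |
| Least squares | $(1-z)^2/2$ | $a-a^2/2$ | $\mathbb R$ |
| Logistic | $\log(1+e^{-z})$ | $-a\log a-(1-a)\log(1-a)$ | $[0,1]$ |

In every case $\|a^*\|\le\sqrt M$, and so $\|a^*\|_1\le M$. For the two quadratic losses, this follows from $\frac C2\|a^*\|^2\le P(w^*)\le P(0)$.

### 2.2 Shot noise

The algorithm knows the labels and has no other access to the data than shots. A shot at $(i,j)$ returns a fresh random variable $\widetilde K_{ij}\in[-1,1]$ with mean $K_{ij}$. The pairs may be chosen adaptively, and computation is unrestricted.

**Fidelity kernels.** The main example has unit vectors $x_i$ as data, $K_{ij}=|\langle x_i,x_j\rangle|^2$ and $\widetilde K_{ij}\sim\mathrm{Bernoulli}(K_{ij})$. All our lower bounds hold in this case.

**Accuracy.** Following [3], the *shot complexity* is the smallest budget $N$ with which some algorithm, on every instance, returns $\hat a$ such that

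$$\max_{i\le M}|f_{\hat a}(x_i)-f^*(x_i)|\le\delta \tag{2}$$

with probability at least $2/3$. Throughout, $\delta\le1/10$ and $M$ is sufficiently large. Unless stated otherwise, constants depend only on $C$. We write $c$ for small constants and $c'$ for large ones.

## 3 Training from noisy entries

A margin is a sum of noisy terms, so it can be estimated by importance sampling. Draw $J$ from a proposal $q$ and set $Z_i=Cy_iy_Ja_J\widetilde K_{iJ}/q_J$. Then $\mathbb EZ_i=(CQa)_i$. Llorente et al. [7] show that the variance of such an estimator is minimized by

$$q_j\propto|a_j|\sqrt{K_{ij}^2+\mathrm{Var}[\widetilde K_{ij}]}.$$

The square root is at most one, with equality for $\pm1$ outcomes. We therefore use $q_j=|a_j|/\|a\|_1$, which requires no knowledge of $K$ and gives

$$\mathbb EZ_i=(CQa)_i,\qquad |Z_i|\le C\|a\|_1. \tag{3}$$

If $a=0$, we set $Z_i=0$.

### 3.1 Least squares

Let $S=I+CQ$, so that $a^*=S^{-1}\mathbf 1$. The algorithm in Table 2 corrects residuals with fresh samples, in the manner of Halton's sequential Monte Carlo [8].

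**Table 2.** Least-squares training from noisy entries.

> 1. **Inputs:** $R_0$, $T$, $\tau$.
> 2. Estimate each entry of $Q$ independently from $R_0$ shots. Set $\widehat S=I+C\widehat Q$ and $a_0=0$.
> 3. For $t=0,\dots,T-1$:
>    - (a) Set $\tau_t=\min\{1,2^{T-1-t}\tau\}$.
>    - (b) For each $i$, average $\lceil C^2\|a_t\|_1^2/\tau_t^2\rceil$ independent copies of (3) at $a=a_t$. Call the resulting vector $\bar Z_t$.
>    - (c) Set $a_{t+1}=a_t+\widehat S^{-1}(\mathbf 1-a_t-\bar Z_t)$.
> 4. **Output:** $a_T$.

**Theorem 1.** *For least squares, $O(M^3\log(M/\delta)+M^3\log(2L)/\delta^2)$ shots give accuracy $\delta$ at any $L$ fixed points, with probability at least $2/3$. In particular, the shot complexity is $O(M^3\log M/\delta^2)$.*

*Proof.* An $M\times M$ matrix with independent centered $\sigma$-sub-Gaussian entries has norm $O(\sigma\sqrt M)$ with probability at least $0.99$, and the same holds for symmetric matrices [9, Section 4.4]. Hence $R_0=O(M)$ gives $\|\widehat S-S\|\le1/4$ with this probability. Condition on such an $\widehat S$. Since $S\succeq I$, the matrix $F=(\widehat S-S)\widehat S^{-1}$ has norm at most $1/3$.

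Let $r_t=\mathbf 1-Sa_t$ and $\xi_t=\bar Z_t-CQa_t$. Because $S\widehat S^{-1}=I-F$,

$$r_{t+1}=Fr_t+(I-F)\xi_t,\qquad r_T=F^{T}\mathbf 1+\sum_{t<T}F^{T-1-t}(I-F)\xi_t. \tag{4}$$

Given the past, the coordinates of $\xi_t$ are independent, centered and $\tau_t$-sub-Gaussian, by (3) and Hoeffding's lemma.

Fix $x$ and let $k=(y_i\langle\psi(x_i),\psi(x)\rangle)_i$. Then $f^*(x)-f_{a_T}(x)=(CS^{-1}k)^\top r_T$. A singular value decomposition of the feature matrix gives

$$\|CS^{-1}k\|\le\max_{\sigma\ge0}\frac{C\sigma}{1+C\sigma^2}=\frac{\sqrt C}2 .$$

The first term of $r_T$ therefore contributes at most $3^{-T}\sqrt{CM}/2$, which is at most $\delta/2$ for $T=O(\log(M/\delta))$. The sum contributes a sub-Gaussian martingale with variance proxy at most

$$\frac C4\cdot\frac{16}9\sum_{j\ge0}(4/9)^j\tau^2\le C\tau^2.$$

Take $\tau^2=\delta^2/(8C\log(40L))$. By a union bound, all $L$ errors are at most $\delta$ with probability at least $0.95$.

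It remains to count shots. By (4) and induction, $(\mathbb E\|r_t\|^2)^{1/2}\le2\sqrt M$. Since $\|a_t\|\le\|\mathbf 1-r_t\|$, we get $\mathbb E\|a_t\|_1^2\le9M^2$. The expected cost of step 3 is thus $O(M^3(T+\tau^{-2}))$. Stopping at twenty times this bound adds at most $0.05$ to the failure probability. ∎

### 3.2 Logistic loss

For the logistic loss, the noise in a prediction averages out to first order.

**Theorem 2.** *For the logistic loss, the shot complexity is $O(M^3\log M/\delta^2+M^{7/2}/\delta)$.*

*Proof.* Use $R$ shots per pair to form a symmetric estimate $Q+E$, and let $\hat a$ maximize the corresponding dual $\widehat\Psi$. Put $\tau=\sqrt{M/R}$ and choose $R$ so that $\tau^2\asymp c\min\{\delta^2/\log M,\delta/\sqrt M\}$. The cost $O(M^3/\tau^2)$ is as claimed.

The vector $\xi=CEa^*$ is $O(\tau)$-sub-Gaussian in every direction, since $\|a^*\|\le\sqrt M$. Define

$$\Lambda=\mathrm{diag}\big(a_i^*(1-a_i^*)\big),\qquad g=-(\Lambda^{-1}+CQ)^{-1}\xi,\qquad v=\Lambda^{-1}g=-\xi-CQg .$$

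We have $\|w(g)\|^2\le C\xi^\top(\Lambda^{-1}+CQ)^{-1}\xi\le C\|\xi\|^2/4$. So $\xi\mapsto w(g)$ is a fixed linear map of norm $O(1)$, and every $f_g(x_i)$ and $v_i$ is $O(\tau)$-sub-Gaussian. With probability at least $0.9$, it follows that

$$\|E\|=O(\tau),\qquad \sum_iv_i^4=O(M\tau^4),\qquad \max_i\big(|f_g(x_i)|+|v_i|\big)=O(\tau\sqrt{\log M}).$$

For small $c$, this gives $\|CE\|\le1$ and $|v_i|\le1/2$. Then $\tilde a=a^*+g$ lies in $(0,1)^M$, and

$$h'(\tilde a_i)-h'(a_i^*)=\log\frac{1-a_i^*v_i}{1+(1-a_i^*)v_i}=-v_i+O(v_i^2).$$

Since $h'(a_i^*)=(CQa^*)_i$, the first-order terms cancel and $\nabla_i\widehat\Psi(\tilde a)=O(v_i^2)-(CEg)_i$. Using $\|g\|\le\|v\|=O(\tau\sqrt M)$, we obtain $\|\nabla\widehat\Psi(\tilde a)\|=O(\sqrt M\tau^2)$.

The Hessian of $-\widehat\Psi$ dominates $3I+CQ$. Therefore $\|w(\hat a)-w(\tilde a)\|^2\le C\|\nabla\widehat\Psi(\tilde a)\|^2/3$. The error in (2) is $O(\tau\sqrt{\log M}+\sqrt M\tau^2)\le\delta$. ∎

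### 3.3 Hinge losses

For the two SVMs, standard stochastic gradient bounds control the whole weight vector.

**Proposition 3.** *With probability at least $0.9$, one can achieve $\|w(\hat a)-w^*\|\le\delta$, and hence accuracy $\delta$ at every point, using:*

- *(a) $O(M^2A^2/\delta^2)$ shots for the squared hinge loss, given $A\ge\max\{1,\|a^*\|_1\}$;*
- *(b) $O(M(1+CM)^4/\delta^4)$ shots for the hinge loss, with an absolute constant.*

*Proof.* Consider $T$ steps of projected stochastic gradient ascent with unbiased gradients of norm at most $G$. A suitable average of the iterates has expected gap at most $G\,\mathrm{diam}/\sqrt T$ for a concave objective [11, Chapter 14]. The gap is at most $2G^2/T$ for a 1-strongly concave objective [10].

By (3), one gradient of $\Psi$ costs $M$ shots. In case (a), work on $\{a\ge0:\|a\|_1\le A\}$, where $G\le\sqrt M(1+CA)+A$. In case (b), the diameter is $\sqrt M$ and $G\le\sqrt M(1+CM)$. For feasible $a$, the optimality of $a^*$ gives $\|w(a)-w^*\|^2\le2C(\Psi(a^*)-\Psi(a))$. Markov's inequality completes the proof. ∎

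## 4 Lower bounds for a single prediction

We now show that the savings of Theorems 1 and 2 are impossible for the hinge losses. Each construction has a designated point, the *probe*, whose kernel row is the same in all instances. An output $\hat a$ satisfying (2) therefore yields a numerical estimate of $f^*$ at the probe without further shots.

### 4.1 Realization by fidelity kernels

**Lemma 4.** *Let $H\succeq0$ have diagonal entries at most $C/2$, and put $V=H/(6C)$. There is a fidelity instance with a block of six points for each index $i$, such that:*

- *(i) if $a^*$ maximizes (1) with $H$ in place of $CQ$, then the points of block $i$ have optimal coefficient $a_i^*$ and margin $(Ha^*)_i$;*
- *(ii) each inner product between blocks $i$ and $j$ is identically $0$, identically $1$, or a fixed affine function of $V_{ij}$ with slope in $[-3/2,3/2]$ and value in $[1/4,3/4]$.*

*Proof.* Write $V_{ij}=\langle v_i,v_j\rangle$, and note that $|V_{ij}|\le1/12$. Take orthonormal vectors $e,e_i',e_i''$ orthogonal to all the $v_j$. For $k=0,\dots,5$, give the label $(-1)^k$ to the unit vector

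$$x_{i,k}=\frac e{\sqrt2}+(-1)^kv_i+\sqrt{\tfrac12-V_{ii}}\,\Big(e_i'\cos\frac{\pi k}3+e_i''\sin\frac{\pi k}3\Big).$$

For $i\ne j$, we have $\langle x_{i,k},x_{j,l}\rangle=\frac12+(-1)^{k-l}V_{ij}$. Within a block, the inner products at cyclic distances $0,1,2,3$ are

$$1,\qquad \tfrac34-\tfrac32V_{ii},\qquad \tfrac14+\tfrac32V_{ii},\qquad 0.$$

This proves (ii). In both cases, $\sum_l(-1)^{k-l}\langle x_{i,k},x_{j,l}\rangle^2=6V_{ij}$. So $CQ$ acts as $H$ on vectors that are constant on blocks. The optimality conditions of the two duals then coincide, which proves (i). ∎

To reach exactly $M$ points, we pad with unit vectors orthogonal to everything else. This does not affect the other coefficients or margins. The dimension is $O(M)$, which corresponds to $\log_2M+O(1)$ qubits. Below, $p^2=\min\{C,1\}/8$.

### 4.2 Lower bound for smooth losses

**Theorem 5.** *For least squares and for the logistic loss, estimating $f^*$ within $\delta$ at one training point requires $\Omega(M^3/\delta^2)$ shots.*

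*Proof.* Take $n=\lfloor M/6\rfloor-1$, $\kappa=p^2$ and $\gamma=c'\delta/\sqrt n\le\kappa/2$. For $\theta=\pm1$, apply Lemma 4 to

$$H_\theta=\begin{pmatrix}\kappa I+\frac{\theta\gamma}n\mathbf 1\mathbf 1^\top&\frac\kappa{2\sqrt n}\mathbf 1\\ \frac\kappa{2\sqrt n}\mathbf 1^\top&\kappa\end{pmatrix},$$

with the last index as the probe. By symmetry, the solution has the form $(a\mathbf 1,a_0)$. It satisfies $a=-\ell'(z)$ and $a_0=-\ell'(z_0)$, where

$$z=(\kappa+\theta\gamma)a+\frac{\kappa a_0}{2\sqrt n},\qquad z_0=\frac{\kappa\sqrt n}2a+\kappa a_0. \tag{5}$$

The solution has norm at most $\sqrt{n+1}$, so $|z|\le4\kappa\le1/2$. On this interval, $-\ell'\ge1/3$ and $\ell''\ge1/5$.

Suppose that the two values of $z_0$ differ by at most $2\delta$. Then so do the values of $a_0$. By the second equation of (5), the values of $a$, and hence those of $z$, differ by $O(\delta/\sqrt n)$. The first equation now gives $\gamma=O(\delta/\sqrt n)$, which is false for large $c'$.

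An accurate estimate therefore identifies $\theta$. By Lemma 4(ii), each shot contributes $O(\gamma^2/n^2)$ to the Kullback–Leibler divergence between the two transcripts. Pinsker's inequality gives $N=\Omega(n^2/\gamma^2)$. ∎

### 4.3 A rectified sum that is hard to estimate

This subsection combines three known ideas. Pairs of priors that disagree on a nonsmooth functional are used in [12, 13]. High-frequency perturbations of a density are used in deconvolution [14]. Hiding structure from coordinate queries behind an orthogonal matrix underlies Forrelation [15]. All constants in this subsection are absolute.

Let $n$ be large and even, and fix $\varepsilon\in\{\pm1\}^n$ with $\varepsilon^\top\mathbf 1=0$. Appendix A gives a constant $\beta>0$ and an orthogonal matrix $U$ such that

$$\sum_{i\in\mathcal S}(U^\top\sigma)_i^2\ge\beta\|\sigma\|^2\quad\text{for all }\sigma\in\{-1,0,1\}^n\text{ and all }|\mathcal S|\ge n/2, \tag{6}$$

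$$\|U^\top\mathbf 1\|_\infty,\ \|U^\top\varepsilon\|_\infty\le3\sqrt{\log n},\qquad|\varepsilon^\top U\mathbf 1|\le3\sqrt n. \tag{7}$$

Let $\varphi$ be the standard normal density, $\omega^2=(12/\beta)\log n$ and $\varrho=e^{-\omega^2/2}$. Under $\mathbb P_\theta$, for $\theta=\pm1$, the coordinates of $u\in\mathbb R^n$ are independent with densities

$$\varphi(u_j)\,\frac{1-\theta\varepsilon_j\cos\omega u_j}{1-\theta\varepsilon_j\varrho}.$$

The hidden vector is $s=U^\top u$. For a parameter $\Delta>0$, a *Gaussian query* at $i$ returns $\Delta s_i$ plus fresh $\mathcal N(0,1)$ noise.

**Lemma 6.** *For any adaptive algorithm making at most $n/(2\Delta^2)$ Gaussian queries, the laws of the transcript under $\mathbb P_1$ and $\mathbb P_{-1}$ are within $O(n^{-2})$ in total variation.*

*Proof.* Use the reference prior $\mathbb P_0$ under which $s\sim\mathcal N(0,I)$. Let the transcript $\mathcal T$ include the internal randomness, and let $N_i$ count the queries at $i$. The choice of queries contributes no factor depending on $s$ to the likelihood. So, given $\mathcal T$, the $s_i$ are independent Gaussians with variances $1/(1+\Delta^2N_i)$.

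At least half of these variances are at least $1/2$. By (6), every $\sigma\in\{-1,0,1\}^n$ satisfies

$$\big|\mathbb E_0[e^{\mathrm i\omega\sigma^\top u}\mid\mathcal T]\big|\le e^{-\beta\omega^2\|\sigma\|^2/4}=n^{-3\|\sigma\|^2}.$$

Expand $\Pi_\theta=\prod_j(1-\theta\varepsilon_j\cos\omega u_j)$ in these exponentials. The coefficient of $\sigma$ has modulus $2^{-\|\sigma\|^2}$, so

$$\big|\mathbb E_0[\Pi_\theta\mid\mathcal T]-1\big|\le(1+n^{-3})^n-1=O(n^{-2}).$$

The density of $\mathcal T$ under $\mathbb P_\theta$, relative to $\mathbb P_0$, is $(1-\varrho^2)^{-n/2}\,\mathbb E_0[\Pi_\theta\mid\mathcal T]$. It equals $1+O(n^{-2})$ for every transcript. ∎

Nevertheless, the positive part $u_+$ reveals $\theta$. Two integrations by parts and the Riemann–Lebesgue lemma give

$$J:=\int_0^\infty v\varphi(v)\cos(\omega v)\,dv=-\frac{\varphi(0)+o(1)}{\omega^2}.$$

Consequently,

$$\mathbb E_\theta u_+=m\mathbf 1+\theta\eta\varepsilon,\qquad m=\frac{\varphi(0)-J\varrho}{1-\varrho^2},\qquad\eta=\frac{\varphi(0)\varrho-J}{1-\varrho^2}\asymp\frac1{\log n}.$$

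The $u_j$ are independent and symmetric, with densities at most $3\varphi$. By sub-Gaussian concentration and (7), there is an event $\mathcal E$ with $\mathbb P_\theta(\mathcal E)\ge0.99$ on which

$$\begin{gathered}
\|s\|_\infty,\ \|u\|_\infty,\ \|U^\top u_+\|_\infty=O(\sqrt{\log n}),\qquad \varepsilon^\top u_+=\theta\eta n+O(\sqrt n),\\
\|s\|,\ \ |\mathbf 1^\top s|,\ \ |\mathbf 1^\top(u_+-m\mathbf 1)|,\ \ |(U\mathbf 1)^\top(u_+-m\mathbf 1)|=O(\sqrt n).
\end{gathered}\tag{8}$$

### 4.4 An SVM that computes the rectified sum

We use $2n+1$ indices: $n$ *inputs*, $n$ *gates* and the probe. The input coefficients respond to $s$. The gates sit at the kink of the loss and rectify $Us$. The probe adds up the gates with signs $\varepsilon$. Only the entries between inputs depend on $s$.

Let $\mu=0$ for the hinge loss and $\mu=1$ for the squared hinge loss, so that $h(a)=a-\mu a^2/2$. The construction has three positive parameters: a coupling $\kappa$, a baseline coefficient $\alpha$ and a signal size $\zeta$. Put

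$$\rho=\mu+\kappa,\quad\chi=\frac\kappa{2\rho},\quad\nu=\frac\chi{1-\chi^2},\quad\Delta=\frac{3\rho\zeta}{Cn\alpha},\quad\Gamma=\frac14p\nu\eta\zeta\sqrt{\kappa n}.$$

For a sufficiently small absolute constant $c_0$, assume

$$\kappa\le p^2,\qquad\frac{16}{np^2}\le\alpha\le\frac14,\qquad\max\Big\{\frac\zeta\alpha,\frac1{\sqrt n}\Big\}\le\frac{c_0\chi^2}{\log n},\qquad\Gamma\le\frac12. \tag{9}$$

Since $\rho\chi^2\le\kappa/4\le C$, these conditions imply $\Delta\le1/n$.

Write vectors in the order (inputs, gates, probe), and define

$$B=\begin{pmatrix}\kappa I&-\frac\kappa2U^\top&0\\[2pt]-\frac\kappa2U&\kappa I&\frac p4\sqrt{\frac\kappa n}\,\varepsilon\\[2pt]0&\frac p4\sqrt{\frac\kappa n}\,\varepsilon^\top&p^2\end{pmatrix},\qquad b=\Big((1-\rho\alpha)\mathbf 1,\ \ \mathbf 1+\frac{\kappa\alpha}2U\mathbf 1,\ \ 2\Big),$$

$$\iota=(\mathbf 1,0,0),\qquad\bar d=(\chi\nu mU^\top\mathbf 1,\ \nu m\mathbf 1,\ 0),\qquad D=b^\top(\alpha\iota+\zeta\bar d).$$

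None of these depends on $s$ or $\theta$. The hidden vector enters through

$$\tilde s_i=\frac1\Delta\int_0^{\Delta s_i}e^{-v^2/2}\,dv,\qquad\text{which satisfies }\ |\tilde s_i-s_i|\le\frac{\Delta^2|s_i|^3}6 .$$

Let $W$ equal $(\tilde s\mathbf 1^\top+\mathbf 1\tilde s^\top)/(n\alpha)$ on the input block and zero elsewhere. The instance is

$$H=B+\frac{bb^\top}D-\rho\zeta W. \tag{10}$$

**Lemma 7.** *Assume (9). On $\mathcal E$, both $H$ and $B+bb^\top/D$ satisfy the hypotheses of Lemma 4, and the optimal margin $z^*$ of the probe satisfies $\theta(z^*-2)\ge\Gamma/2$. If $\mu=1$, then also $\|a^*\|_1\le4n\alpha$.*

*Proof.* All implied constants are absolute and independent of $c_0$.

*Validity of the matrices.* We have $b^\top\iota\ge n/2$ and $|b^\top\bar d|=O(n)$. So $D\ge n\alpha/4$, and $1/D\le p^2/4$. By (8), $\|W\|=O(1/\alpha)$, so $\|\rho\zeta W\|\le\kappa/8$. After scaling $B$ to unit diagonal, its two off-diagonal couplings have norms $1/2$ and $1/4$. Therefore

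$$H\succeq\tfrac18\,\mathrm{diag}(\kappa I,\kappa I,p^2). \tag{11}$$

For a gate, $b_j^2\le2+\kappa^2\alpha^2n/2$. It follows that all diagonal entries of $H$ are at most $2p^2\le C/2$. The same bounds hold with $W$ removed.

*An approximate solution.* Let

$$d=(s+\chi\nu U^\top u_+,\ \nu u_+,\ 0),\qquad t=\frac{b^\top(d-\bar d)}{b^\top\iota},\qquad\tilde a=\alpha\iota+\zeta(d-t\iota).$$

The choice of $t$ makes $b^\top\tilde a=D$. By (8), $t=O(n^{-1/2})$, $\|d-t\iota\|=O(\sqrt n)$ and $\|d-t\iota\|_\infty=O(\sqrt{\log n})$. Hence the input coordinates of $\tilde a$ lie in $(0,2\alpha)$, its gate coordinates lie in $[0,\alpha)$, and its probe coordinate is zero.

With $u_-=u_+-u$, direct multiplication gives

$$\alpha(\mu I+B)\iota+b=(\mathbf 1,\mathbf 1,2),\qquad(\mu I+B)d=\Big(\rho s,\ \rho\chi u_-,\ \frac{p\nu}4\sqrt{\frac\kappa n}\,\varepsilon^\top u_+\Big).$$

Thus

$$(\mu I+H)\tilde a=(\mathbf 1,\ \mathbf 1+\rho\zeta\chi u_-,\ \tilde z)+e,\qquad\tilde z=2+\Gamma\,\frac{\varepsilon^\top u_+}{\eta n}, \tag{12}$$

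where

$$e=\rho\zeta\big[(s,0,0)-W\tilde a\big]-\zeta t(\mu I+B)\iota .$$

By (8) and (9), $|\tilde z-2-\theta\Gamma|\le\Gamma/4$. In particular, $\tilde z>1$.

The probe coordinate of $e$ is zero. On the inputs, $W\tilde a=\tilde s+(\mathbf 1^\top\tilde s/n)\mathbf 1+\zeta W(d-t\iota)$. Moreover, $\|s-\tilde s\|=O(1)$, $|\mathbf 1^\top\tilde s|=O(\sqrt n)$ and $\|(\mu I+B)\iota\|\le2\rho\sqrt n$. Together with (9), these give

$$\|e\|=O\Big(\rho\zeta\Big(1+\frac{\zeta\sqrt n}\alpha\Big)\Big)=O\big(c_0\,\kappa\chi\eta\zeta\sqrt n\big). \tag{13}$$

*Comparison with the exact solution.* By (12),

$$\mathbf 1+e-(\mu I+H)\tilde a=(0,\,-\rho\zeta\chi u_-,\,1-\tilde z).$$

This vector is nonpositive and vanishes wherever $\tilde a>0$. So $\tilde a$ exactly maximizes the dual whose linear term is $\mathbf 1+e$ instead of $\mathbf 1$.

Put $g=\tilde a-a^*$. Adding the optimality inequalities of the two duals and using (11),

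$$g^\top(\mu I+H)g\le e^\top g\le\|e\|\sqrt{8/\kappa}\,\sqrt{g^\top Hg}. \tag{14}$$

The probe coordinate of $Hg$ is $\tilde z-z^*$. By Cauchy–Schwarz, (13) and $\nu\ge\chi$,

$$|\tilde z-z^*|\le\sqrt{2p^2}\,\sqrt{8/\kappa}\,\|e\|=O(c_0\Gamma)\le\Gamma/4.$$

This proves $\theta(z^*-2)\ge\Gamma/2$.

Finally, if $\mu=1$, the first inequality in (14) gives $\|g\|\le\|e\|$. Hence $\|a^*\|_1\le3n\alpha+\sqrt{2n+1}\,\|e\|\le4n\alpha$. ∎

### 4.5 Lower bound for the hinge losses

**Theorem 8.** *Consider either of two tasks for fidelity kernels: estimating $f^*$ within $\delta$ at one designated training point, or finding the sign of $f^*$ at one test point where $|f^*|\ge\delta$. Suppose an algorithm uses $N$ shots and succeeds with probability at least $2/3$ on every instance.*

*(a) For the squared hinge loss, under the promise $\|a^*\|_1\le A$ with $c'(1+\delta\sqrt M\log^2M)\le A\le M$,*

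$$N\ge c\,\frac{M^2A^2}{\delta^2\log^2M}.$$

*(b) For the hinge loss, let $\bar C=\min\{C,1\}$. If $\bar CM\ge c'$ and $\bar C^2M\ge c'\delta^2\log^4M$, then*

$$N\ge c\,\frac{\bar C^4M^5}{\delta^4\log^6M}.$$

*In (b), the constants $c$ and $c'$ are absolute.*

*Proof.* Let $n$ be the largest even integer with $6(2n+1)\le M$. We will choose parameters satisfying (9) and $\Gamma=3\delta$. Draw $s$ from $\mathbb P_\theta$ and realize (10) by Lemma 4.

*Simulating a shot.* The only entries of $V=H/(6C)$ that depend on $s$ are those between inputs $i$ and $j$, possibly equal. Their dependence is the additive term $-\Delta(\tilde s_i+\tilde s_j)/18$.

Choose one of $i,j$ uniformly, make a Gaussian query there, and let $X$ be its sign. Then

$$\mathbb E[X\mid s]=\frac{\Delta(\tilde s_i+\tilde s_j)}{\sqrt{2\pi}}.$$

By Lemma 4(ii), the required inner product is $g_0+g_1\mathbb E[X\mid s]$, where $g_0\in[1/4,3/4]$ and $|g_1|\le\sqrt{2\pi}/12<1/4$ are known. A $\mathrm{Bernoulli}(g_0+g_1X)$ variable thus has the inner product as its mean. The product of two independent such variables has exactly the law of a shot.

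So $N$ shots are simulated by at most $2N$ Gaussian queries. The simulation is defined for every $s$, and on $\mathcal E$ it corresponds to a valid instance.

*Testing $\theta$.* By Lemma 7, comparing the estimated margin of the probe with $2$ recovers $\theta$ with probability at least $0.99\cdot2/3=0.66$ under each prior. Lemma 6 then forces

$$N>\frac n{4\Delta^2}=\frac{C^2n^3\alpha^2}{36\rho^2\zeta^2}. \tag{15}$$

For the second task, keep the probe block out of the training set and change the last entry of $b$ from $2$ to $0$. The proof of Lemma 7 applies with the probe coefficient constrained to zero, so that the condition $\tilde z>1$ is not needed. It gives $\theta z^*\ge3\delta/2$, where $z^*$ is the value of $f^*$ at the point $k=0$ of the probe block. Hence (15) holds again.

*Parameters for (a).* Take $\kappa=p^2$ and $\alpha=A/(60n)$. The equation $\Gamma=3\delta$ gives $\zeta\asymp\delta\log n/\sqrt n$, and the range of $A$ implies (9). There are at most 30 padding points, each with coefficient at most one. The full instance therefore has $\|a^*\|_1\le24n\alpha+30\le A$. Substitution in (15) proves (a).

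*Parameters for (b).* Here $\rho=\kappa$ and $\chi=1/2$. Take $\alpha=1/4$ and $\zeta=c_0/(16\log n)$. The equation $\Gamma=3\delta$ gives $\kappa\asymp\delta^2\log^4n/(\bar Cn)$, and the two hypotheses imply (9). Substitution in (15) proves (b). ∎

### 4.6 Connection with other accuracy criteria

Cesa-Bianchi, Mansour and Shamir [17] prove lower bounds on the *objective error* of kernel learning under a budget of exact kernel evaluations. A small objective error implies accurate predictions by strong convexity. The converse fails, so bounds of that type do not give lower bounds for one prediction.

Other works ask for reliable classification rather than for the decision values. Shastry et al. [18] bound classification errors by the margin errors of the ideal classifier. Anai et al. [19] obtain a generalization guarantee with $O(M^4\log M)$ training shots, for an averaged objective with fixed regularization. Our lower bounds concern the reproduction of the exact classifier, and they do not limit those tasks.

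The schemes of [5, 6] allocate shots according to the sensitivity of the learner to each entry. Such methods can help on favorable data. Theorem 8 shows that, for the hinge losses, no allocation rule improves the worst case of Proposition 3 by more than logarithmic factors.

## 5 Examples

We specialize the results to the two settings of [3].

**Example 1: the dual quantum SVM.** The dual program of [3] is the squared hinge problem with fixed $C$. Taking $A=M$ in Proposition 3 and Theorem 8 gives

$$\frac{cM^4}{\delta^2\log^2M}\le N\le\frac{c'M^4}{\delta^2}.$$

The upper bound lowers the exponent from $4.67$ to $4$ and needs no assumption on the data.

Complementary slackness gives $\|a^*\|_1=2P(w^*)/C$, so the parameter $A$ measures the optimal objective value. For instance, under the promise $P(w^*)=O(M^{2/3})$, the complexity is $M^{10/3}/\delta^2$ up to a factor $\log^2M$. We do not claim that the hard instances satisfy the distributional assumption used in [3].

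**Example 2: the averaged hinge objective.** Pegasos minimizes $\frac\lambda2\|w\|^2$ plus the average hinge loss, which corresponds to $C=1/(\lambda M)$. Let $\lambda$ be smaller than an absolute constant. Proposition 3 gives $O(M/(\lambda\delta)^4)$ shots.

One may first resample $M'$ training points uniformly. By stability [11, Corollary 13.6], the minimizer $w'$ on the subsample has expected gap at most $4/(\lambda M')$ in the averaged objective. Hence $\mathbb E\|w'-w^*\|^2\le8/(\lambda^2M')$, and $M'=O((\lambda\delta)^{-2})$ is enough. This yields

$$N=O\Big(\min\Big\{\frac M{(\lambda\delta)^4},\ \frac1{(\lambda\delta)^6}\Big\}\Big).$$

Theorem 8(b) matches the first term up to $\log^6M$ whenever $M\ge1/\lambda$ and $M\log^4M\le c(\lambda\delta)^{-2}$. At the largest such $M$, it also matches the second term up to logarithms. For fixed $\lambda$, the optimal size-independent exponent of $1/\delta$ is therefore $6$, even for one prediction, compared with the conditional bound of $10$ in [3].

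## 6 Conclusions

We have determined, up to logarithmic factors, the shot complexity of reproducing the decision values of the hinge, squared hinge and least-squares classifiers. For least squares, errors in different coefficients average out in each prediction. A kink in the loss prevents this in the worst case, and one label becomes almost as costly as the entire classifier.

The logarithmic factors remain open, as does the logistic loss for $\delta\gg M^{-1/2}$. The lower bounds apply to algorithms that sample kernel entries. They do not cover coherent access to the state-preparation circuits or other measurements of the states.

## References

1. V. Havlíček et al. Supervised learning with quantum-enhanced feature spaces. *Nature*, 2019.
2. Y. Liu, S. Arunachalam, K. Temme. A rigorous and robust quantum speed-up in supervised machine learning. *Nature Physics*, 2021.
3. G. Gentinetta, A. Thomsen, D. Sutter, S. Woerner. The complexity of quantum support vector machines. *Quantum*, 2024. arXiv:2203.00031.
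4. K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.
5. J. Xu, C. Li, D. Zeng, J. Paisley, Q. Zhao. AQKA: Active quantum kernel acquisition under a shot budget. arXiv:2605.14672.
6. A. Miroszewski. Adaptive measurement allocation for learning kernelized SVMs under noisy observations. arXiv:2605.22275.
7. F. Llorente, L. Martino, J. Read, D. Delgado-Gómez. Optimality in noisy importance sampling. arXiv:2201.02432.
8. J. Halton. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 1962.
9. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
10. S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
11. S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
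12. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
13. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
14. J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 1991.
15. S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *STOC*, 2015.
16. B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR*, 1977.
17. N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. *COLT*, 2015. arXiv:1411.1158.
18. A. Shastry, A. Jayakumar, A. Patel, C. Bhattacharyya. Shot-frugal and robust quantum kernel classifiers. arXiv:2210.06971.
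19. K. Anai et al. Provably efficient experimental classification of quantum data with quantum kernels. arXiv:2610.39350.

## Appendix A: Existence of the matrix $U$

Property (6) is a spreading condition of the type introduced by Kashin [16]. Draw $U$ from the Haar measure on the orthogonal group.

Fix a nonzero $\sigma\in\{-1,0,1\}^n$ and a set $\mathcal S$ of size $n/2$. The fraction of $\|U^\top\sigma\|^2$ carried by $\mathcal S$ has the law of $X/(X+Y)$, where $X$ and $Y$ are independent chi-squared variables with $n/2$ degrees of freedom. For $\beta<1/2$, apply Chernoff's bound with parameter $r=(1-2\beta)/(4\beta(1-\beta))$:

$$\mathbb P\big(\beta Y-(1-\beta)X\ge0\big)\le\big[(1-2r\beta)(1+2r(1-\beta))\big]^{-n/4}=\big[4\beta(1-\beta)\big]^{n/4}.$$

There are at most $6^n$ pairs $(\sigma,\mathcal S)$. With $4\beta=12^{-4}$, property (6) fails with probability at most $2^{-n}$.

A coordinate of a uniform unit vector exceeds $v$ in absolute value with probability at most $2e^{-nv^2/2}$. So the first two bounds in (7) fail with probability at most $4n^{-7/2}$. Finally, $\mathbb E(\varepsilon^\top U\mathbf 1)^2=n$, so the last bound fails with probability at most $1/9$.

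For large $n$, these probabilities sum to less than one. Hence some orthogonal matrix satisfies both (6) and (7). ∎
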